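\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[]{Optimal nested approximations to fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Matrix functions, Nested quadrature, Rational approximation, Fractional Laplacian}

\begin{abstract}
We approximate $\Lop^{-\alpha}$, for a self-adjoint operator with spectrum in $[1,+\infty)$, by nonnegative combinations of $m$ shifted inverses. The shifts are the first $m$ terms of a single sequence, so that no inversion is lost when the tolerance is lowered or $\alpha$ is changed. We construct explicit rules with error at most $\exp(-(c-o(1))\sqrt{\alpha m})$, where $c=5.231\ldots$ for one fixed $\alpha$, and $c>3.97$ when one sequence serves all $\alpha\in[0.05,0.95]$. The truncated Gauss-Laguerre rule has $c\approx3.6$, with shifts that depend on both $m$ and $\alpha$. For every interval $[\alpha_0,\alpha_1]\subset(0,1)$ we prove that our constant is the best possible among nested rules with nonnegative shifts and weights. If the shifts may depend on $m$, the best constant among all rational approximations with poles common to the interval is $2\pi(1+\frac14\ln(\alpha_1/\alpha_0))^{-1/2}$.
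\end{abstract}

\maketitle

\section{Introduction}

In the spectral model of fractional diffusion one has to solve
\[
(-\Delta)^\alpha u=f,\qquad 0<\alpha<1,
\]
on a bounded domain with Dirichlet conditions, that is, to apply a negative fractional power of $-\Delta$ to $f$. More generally, let $\Lop$ be a self-adjoint and possibly unbounded operator on a Hilbert space, scaled so that its spectrum lies in $[1,+\infty)$. Quadrature methods replace $\Lop^{-\alpha}$ by
\begin{equation}\label{rule}
R(\Lop)=\sum_{k=1}^m w_k(\Lop+\tau_k\Id)^{-1},\qquad \tau_k\ge0,\quad w_k\ge0,
\end{equation}
and their cost is measured by the number $m$ of inversions.

Many choices of the shifts $\tau_k$ have been analyzed, among them the sinc and double exponential rules of \cite{BP,AN2,Ri}. Aceto and Novati \cite{AN} used a truncated Gauss-Laguerre rule and estimated its error in the operator norm by a multiple of
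\begin{equation}\label{rate}
\exp(-c\sqrt{\alpha m})
\end{equation}
with $c\approx3.6$. By Stahl's theorem \cite{St}, applied with $x=1/\lambda$, the best approximation of $\lambda^{-\alpha}$ on $[1,+\infty)$ of degree $m$ has error asymptotic to $4^{1+\alpha}\sin(\alpha\pi)\exp(-2\pi\sqrt{\alpha m})$. Thus $c=2\pi$ cannot be exceeded. This value is also reached with explicit tapered poles \cite{HHT,XXYZ}.

The Gauss-Laguerre shifts, the best poles and the tapered poles all depend on $m$ and on $\alpha$. When the tolerance is lowered, or the problem is solved again for another exponent, the inversions already performed are discarded. For instance, if best approximations of degrees $1,2,4,\dots$ are computed in turn, then after $m$ inversions the last completed degree can be as low as about $m/4$, which gives only $c=\pi$. Nested shifts, and shifts independent of $\alpha$, have been developed for rational Krylov methods \cite{DKZ,MR,DHS}. Those constructions concern a bounded spectral interval, and their rates deteriorate as its upper end grows. We are not aware of a previous determination of the best rate for nested or shared shifts on the half-line.

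Here we determine this rate. Fix $0<\alpha_0\le\alpha_1<1$, and require $\tau_1,\dots,\tau_m$ in (\ref{rule}) to be the first terms of one sequence, which has to serve every $m$ and every $\alpha\in[\alpha_0,\alpha_1]$. Only the weights may change. We prove that the supremum of the attainable constants in (\ref{rate}) is
\[
c=\frac{2\pi}{\sqrt S},\qquad
S=\min_{1\le\varphi\le2}\ \sum_{j\in\Z}\ \max_{\alpha_0\le\alpha\le\alpha_1}\frac{2^j\varphi\,\alpha}{(2^j\varphi+\alpha)^2}
\ \le\ \frac{1+\frac14\ln(\alpha_1/\alpha_0)}{\ln2}.
\]
Theorem \ref{upper} gives explicit rules with this constant, up to a term $O(m^{3/8})$ in the exponent. Theorem \ref{lower} shows that no nested family of the form (\ref{rule}) does better. For a single exponent, $c=5.231\ldots$; this number is within $10^{-9}$ of $2\pi\sqrt{\ln2}$ but is not equal to it. For the range $[0.05,0.95]$ considered in \cite{AN} one has $c>3.97$, and $c>3.6$ whenever $\alpha_1/\alpha_0\le85$. Hence the rate of \cite{AN} is improved even with shifts that depend neither on $m$ nor on the exponent within the range.

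We also solve the problem in which the shifts are common to all $\alpha\in[\alpha_0,\alpha_1]$ but may depend on $m$. The best constant is then $2\pi(1+\frac14\ln(\alpha_1/\alpha_0))^{-1/2}$, even among rational functions with complex poles and arbitrary coefficients (Theorem \ref{shared}). For $\alpha_0=\alpha_1$ this is Stahl's constant.

Several ingredients are borrowed. Step halving and Gaussian partitions of unity are standard, and the tapering of the node density is the principle discussed in \cite{TNW}. Our obstruction to nesting is an analogue of a classical fact, familiar from Kronrod-Patterson extensions \cite{Pa}: two different rules of degree $D$ have more than $D+1$ nodes between them. We use it in the form of a spectral gap inequality (cf.\ \cite{EN}), combined with an average over blow-ups in the manner of \cite{SS}. The lower bound in Theorem \ref{shared} adapts Newman's argument \cite{Ne}.

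Section \ref{Sec2} introduces the nested rules. Their error is estimated for $\lambda^{-\alpha}$ in Section \ref{Sec3}, and for $\Lop^{-\alpha}$, in terms of the number of inversions, in Section \ref{Sec4}. Optimality is proved in Section \ref{Sec5}. Section \ref{Sec6} deals with shifts that are shared but not nested.

\section{The nested trapezoidal approach}\label{Sec2}

Let $A=[\alpha_0,\alpha_1]$. The letter $C$ denotes positive constants that depend only on $A$ and may change from line to line. We start from
\begin{equation}\label{int}
\lambda^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_\R g_\lambda(y)\,dy,\qquad
g_\lambda(y)=\frac{e^{(1-\alpha)y}}{\lambda+e^y},
\end{equation}
in which a quadrature node $y$ corresponds to the shift $e^y$.

\subsection{The constants}

For $x\ge0$ set
\[
W(x)=\max_{\alpha\in A}\frac{\alpha}{(\alpha+x)^2},\qquad \sigma(x)=xW(x).
\]
The maximum is attained at the point of $A$ closest to $x$. The function $W$ is continuous and strictly decreasing, and $\sigma=1/4$ on $A$. We define
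\begin{equation}\label{S}
S_0=\int_0^{+\infty}W(x)\,dx=1+\frac14\ln\frac{\alpha_1}{\alpha_0},\qquad
S=\min_{1\le\varphi\le2}\sum_{j\in\Z}\sigma(2^j\varphi).
\end{equation}

\begin{proposition}\label{const}
We have $S\le S_0/\ln2$. If $\alpha_0=\alpha_1$, then
\[
S=\sum_{j\in\Z}\frac{2^{j+1/2}}{(1+2^{j+1/2})^2}=\frac{1-\epsilon_0}{\ln2},\qquad 0<\epsilon_0<5\cdot10^{-11}.
\]
\end{proposition}

\begin{proof}
The integral of the sum in (\ref{S}) over $[1,2]$ with respect to $d\varphi/\varphi$ is $S_0$, which gives the inequality. If $A=\{\alpha\}$, then $\sigma(\alpha e^s)=1/(4\cosh^2(s/2))$, with Fourier transform $\pi\xi/\sinh(\pi\xi)$. By Poisson summation,
\[
\sum_{j\in\Z}\sigma(\alpha2^{j+1/2+\theta})=\frac1{\ln2}\Big(1+2\sum_{k\ge1}(-1)^kc_k\cos(2\pi k\theta)\Big),
\]
where $c_k=k\nu/\sinh(k\nu)$ and $\nu=2\pi^2/\ln2$. Here $c_1=2.44\ldots\cdot10^{-11}$ and $\sum_{k\ge2}k^2c_k<c_1$. Since $1-\cos(2\pi k\theta)\le k^2(1-\cos(2\pi\theta))$, the minimum is at $\theta=0$.
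\end{proof}

Suppose that we aim at the error $e^{-\sqrt\alpha\,T}$ for every $\alpha\in A$. Since $g_\lambda(y)\le e^{-\alpha y}$, near a point $y>0$ it is enough to have the relative accuracy $e^{-H(y,T)}$, where
\[
H(y,T)=\max_{\alpha\in A}\big(\sqrt\alpha\,T-\alpha y\big).
\]
Directly from the definitions, for $y,T>0$ and $x\ge0$,
\begin{equation}\label{HW}
H(y,T)>xy\iff y<T\sqrt{W(x)}.
\end{equation}

\subsection{The rules}

Fix a minimizer $\varphi$ in (\ref{S}). For $x>0$ let $\langle x\rangle$ be the smallest number $2^j\varphi$, $j\in\Z$, that is not less than $x$, so that $x\le\langle x\rangle<2x$. The rules are indexed by an integer $n\ge n_0$. We put
\[
T=T_n=\sqrt{\alpha_0}\,n^4,
\]
and choose $n_0\ge2$ so that $T_{n_0}\ge1$. Divide the real line into the blocks
\begin{gather*}
I_{-1}=(-\infty,-n^2],\qquad I_0=[-n^2,1],\\
I_p=[p^4,(p+1)^4]\quad(1\le p<n),\qquad I_n=[n^4,+\infty).
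\end{gather*}
The entire functions
\[
\chi_p(y)=\frac1{\sqrt\pi}\int_{I_p}e^{-(y-s)^2}ds,\qquad -1\le p\le n,
\]
are positive on $\R$ and add up to $1$. We discard $\chi_ng_\lambda$ and apply to every other $\chi_pg_\lambda$ the trapezoidal rule of step $1/\rho_p$, where
\begin{equation}\label{rho}
\rho_{-1}=\langle n^2\rangle,\qquad \rho_0=\frac{\langle T\rangle}{2\pi^2},\qquad
\rho_p=\frac{p^4}{2\pi^2}\Big\langle\frac{H(p^4,T)}{p^4}\Big\rangle\quad(1\le p<n).
\end{equation}
We keep the nodes
\[
Y_{-1}=\rho_{-1}^{-1}\Z\cap[-n^5,0],\qquad
Y_p=\{y\in\rho_p^{-1}\Z:\dist(y,I_p)\le n^2\}\quad(0\le p<n).
\]
This gives the rational function
\begin{equation}\label{Rn}
R^{(n)}_\alpha(\lambda)=\frac{\sin(\alpha\pi)}{\pi}\sum_{p=-1}^{n-1}\ \sum_{y\in Y_p}\frac{\chi_p(y)\,e^{(1-\alpha)y}}{\rho_p}\,\frac1{\lambda+e^y}.
\end{equation}
Its weights are positive, and its set of shifts $X^{(n)}=\{e^y:y\in\bigcup_pY_p\}$ does not depend on $\alpha\in A$. When $n$ increases, each existing $\rho_p$ is either unchanged or multiplied by a positive integer power of $2$, and the interval from which $Y_p$ is taken grows. Therefore
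\[
X^{(n)}\subset X^{(n+1)}.
\]
Finally, $\alpha_0\le H(p^4,T)\le T$ for $1\le p<n$. It follows that for $0\le p<n$ and $\alpha\in A$
\begin{equation}\label{rhob}
\max\big(\alpha_0,\ \sqrt\alpha\,T-\alpha p^4\big)\le2\pi^2\rho_p\le2T.
\end{equation}

\section{Error analysis for $\lambda^{-\alpha}$}\label{Sec3}

Let $\lambda\ge1$ and $\alpha\in A$, and write
\[
\varepsilon_p=\Big|\int_\R\chi_pg_\lambda\,dy-\frac1{\rho_p}\sum_{y\in Y_p}\chi_p(y)g_\lambda(y)\Big|,\qquad -1\le p<n.
\]
On the real line we have
\begin{equation}\label{elem}
0<g_\lambda(y)\le\min\big(e^{-\alpha y},e^{(1-\alpha)y}\big)\le1,\qquad \chi_p(y)\le e^{-\dist(y,I_p)^2}.
\end{equation}
Moreover,
\begin{equation}\label{mass}
\int_\R\chi_pg_\lambda\,dy\le Ce^{-\alpha p^4},\qquad 0\le p\le n.
\end{equation}
For $p=0$ this follows from (\ref{int}). For $p\ge1$ it follows from the identity $\int\chi_pe^{-\alpha y}dy=e^{\alpha^2/4}\int_{I_p}e^{-\alpha s}ds$. We shall also use
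\begin{equation}\label{n4}
\sqrt\alpha\,T\le\alpha n^4\le n^4.
\end{equation}

\subsection{The bounded blocks}

Let $0\le p<n$. For real $y$ and $|\eta|<\pi$,
\[
|g_\lambda(y+\ii\eta)|\le\frac{g_\lambda(y)}{\cos(\eta/2)},\qquad |\chi_p(y+\ii\eta)|\le e^{\eta^2}\chi_p(y).
\]
Take $\eta=\pi-1/T$. Moving the line of integration and using (\ref{mass}), we bound the Fourier transform of $\chi_pg_\lambda$ at $\xi$ by $CTe^{-\alpha p^4}e^{-\eta|\xi|}$. By Poisson summation, the untruncated trapezoidal rule has error at most
\[
\frac{CTe^{-\alpha p^4}}{e^{2\pi\eta\rho_p}-1}.
\]
By (\ref{rhob}), $2\pi\eta\rho_p\ge\max(\alpha_0/2,\ \sqrt\alpha\,T-\alpha p^4-1)$. By (\ref{elem}) and the lower bound on $\rho_p$, the nodes outside $Y_p$ contribute at most $Ce^{-n^4}$. Hence
\begin{equation}\label{e1}
\varepsilon_p\le CTe^{-\sqrt\alpha\,T},\qquad 0\le p<n.
\end{equation}

\subsection{The unbounded block}

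Put $d=n^2$, so that $\rho_{-1}\ge d$. For $\gamma>0$ and real $\xi$,
\begin{equation}\label{gauss}
\Big|\int_\R\chi_{-1}(y)e^{(\gamma-\ii\xi)y}dy\Big|=\frac{e^{\gamma^2/4-\gamma d-\xi^2/4}}{|\gamma-\ii\xi|}.
\end{equation}
If $\gamma\le4d$, then $\gamma^2/4-\gamma d\le0$, and Poisson summation shows that the untruncated rule integrates $\chi_{-1}(y)e^{\gamma y}$ with error at most $Ce^{-d^2}$. Now, for every real $y$,
\[
\Big|g_\lambda(y)-\sum_{k=0}^{2d-1}\frac{(-1)^k}{\lambda^{k+1}}e^{(k+1-\alpha)y}\Big|\le e^{(2d+1-\alpha)y}.
\]
For $\gamma=2d+1-\alpha$ we have $\gamma^2/4-\gamma d\le1/4-d^2$. By (\ref{gauss}) with $\xi=0$ and the preceding estimate, both the integral and the trapezoidal sum of $\chi_{-1}(y)e^{\gamma y}$ are then at most $Ce^{-d^2}$. So the untruncated rule integrates $\chi_{-1}g_\lambda$ with error at most $Cde^{-d^2}$.

By (\ref{elem}), the nodes $y>0$ contribute at most $Ce^{-d^2}$, and the nodes $y<-n^5$ at most $Ce^{-(1-\alpha_1)n^5}$. Thus
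\begin{equation}\label{e2}
\varepsilon_{-1}\le Cn^2e^{-n^4}.
\end{equation}

Adding (\ref{e1}), (\ref{e2}) and the case $p=n$ of (\ref{mass}), and recalling (\ref{n4}), we have proved the following estimate.

\begin{proposition}\label{scalar}
For all $n\ge n_0$ and $\alpha\in A$,
\[
\sup_{\lambda\ge1}\big|\lambda^{-\alpha}-R^{(n)}_\alpha(\lambda)\big|\le Cn^5e^{-\sqrt\alpha\,T_n}.
\]
\end{proposition}

\section{Error analysis for $\Lop^{-\alpha}$}\label{Sec4}

To express the error in terms of the number of inversions, we count the shifts.

\begin{proposition}\label{count}
The set $X^{(n)}$ has at most $ST_n^2/(4\pi^2)+Cn^7$ elements.
\end{proposition}

\begin{proof}
By (\ref{rho}) and (\ref{rhob}), the sets $Y_{-1}$ and $Y_0$, together with the margins of length $n^2$ around the other blocks, contain $O(n^7)$ nodes. So it is enough to estimate $\sum_{p=1}^{n-1}\rho_p|I_p|$.

The function $x(y)=H(y,T)/y$ is positive and decreasing on $(0,n^4)$. Furthermore
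\[
p^4|I_p|=\int_{(p-1)^4}^{p^4}y\,dy+O(p^6),\qquad p^6\langle x(p^4)\rangle\le2Tp^2.
\]
Consequently
\begin{equation}\label{riem}
\sum_{p=1}^{n-1}\rho_p|I_p|\le\frac1{2\pi^2}\int_0^{n^4}y\,\langle x(y)\rangle\,dy+Cn^7.
\end{equation}
The number $\langle x\rangle$ is the sum of all the numbers $2^j\varphi$ that are less than $x$. By (\ref{HW}), the integral in (\ref{riem}) therefore equals
\[
\sum_{j\in\Z}2^j\varphi\int_0^{T\sqrt{W(2^j\varphi)}}y\,dy=\frac{T^2}2\sum_{j\in\Z}\sigma(2^j\varphi)=\frac{ST^2}2.\qedhere
\]
\end{proof}

Let $\tau_1,\tau_2,\dots$ be the sequence obtained by listing the elements of $X^{(n_0)}$, then the new elements of $X^{(n_0+1)}$, and so on. It depends only on $A$.

\begin{theorem}\label{upper}
For every $m\ge1$ and every $\alpha\in A$ there are weights $w_1,\dots,w_m\ge0$ such that, for every self-adjoint $\Lop$ with spectrum in $[1,+\infty)$,
\begin{equation}\label{main}
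\Big\|\Lop^{-\alpha}-\sum_{k=1}^mw_k(\Lop+\tau_k\Id)^{-1}\Big\|\le\exp\Big(-2\pi\sqrt{\frac{\alpha m}S}+Cm^{3/8}\Big).
\end{equation}
\end{theorem}

\begin{proof}
For bounded $m$, take zero weights and enlarge $C$. Otherwise let $n$ be the largest index with $\#X^{(n)}\le m$. Use the rule (\ref{Rn}), with weight zero on the remaining shifts. Proposition \ref{count} gives
\[
m<\#X^{(n+1)}\le\frac{\alpha_0S}{4\pi^2}(n+C)^8,
\qquad\text{so that}\qquad n\ge\Big(\frac{4\pi^2m}{\alpha_0S}\Big)^{1/8}-C.
\]
The bound in Proposition \ref{scalar} is decreasing in $n$ for large $n$, so we may insert this lower estimate into it. This gives (\ref{main}) for the scalar error on $[1,+\infty)$, and the spectral theorem completes the proof.
\end{proof}

\section{Optimality of the nested approach}\label{Sec5}

For a finite set $X\subset[0,+\infty)$ let
\[
E_\alpha(X)=\min_{w_\tau\ge0}\ \sup_{\lambda\ge1}\Big|\lambda^{-\alpha}-\sum_{\tau\in X}\frac{w_\tau}{\lambda+\tau}\Big|.
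\]
This is the best error of a rule (\ref{rule}) with shifts in $X$, in the worst case over $\Lop$.

We shall magnify a family of rules around a point $e^y$. In the limit, a rule of a given accuracy needs a certain density of nodes, and two different rules of that accuracy need twice that density between them. This forces the density to grow like a staircase, and the cheapest staircase turns out to be the dyadic one of Section \ref{Sec2}.

\subsection{An estimate near the poles}

Let $R$ be as in (\ref{rule}). On the upper half-plane $\C_+$ define
\begin{equation}\label{Fv}
F(t)=\frac{t^\alpha R(-t)-\cos(\alpha\pi)}{\sin(\alpha\pi)},\qquad v(t)=\frac{F(t)-\ii}{F(t)+\ii}.
\end{equation}
If $\arg t=\eta\in(0,\pi)$ and $\tau\ge0$, the argument of $t^\alpha/(\tau-t)$ lies between $\alpha\eta$ and $\pi-(1-\alpha)\eta$. Since the weights are nonnegative, $\im F\ge0$ and $|v|\le1$ on $\C_+$. On $(0,+\infty)$ the function $F$ is real and meromorphic, with poles only at shifts.

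\begin{proposition}\label{schur}
Let $\alpha\in A$ and $\Lambda\ge0$, and suppose that $|\lambda^{-\alpha}-R(\lambda)|\le e^{-\Lambda}$ for $\lambda\ge1$. Then for $y\ge0$ and $0<\eta\le\pi/2$
\[
\ln|v(e^{y+\ii\eta})|\le-\frac\eta\pi\Big(\Lambda-\alpha y-C-(\Lambda+1)e^{-y}\Big).
\]
\end{proposition}

\begin{proof}
At $t=e^{x+\ii\pi}$, with $\lambda=e^x$, we have $|F-\ii|=|\lambda^\alpha R(\lambda)-1|/\sin(\alpha\pi)$ and $|F+\ii|\ge1$. Hence $\ln|v(e^{x+\ii\pi})|\le-(\Lambda-\alpha x-C)$ for $x\ge0$.

The function $\ln|v(e^\zeta)|$ is subharmonic and nonpositive in the strip $0<\im\zeta<\pi$. Its value at $y+\ii\eta$ is therefore at most
\[
-\int_0^{+\infty}\frac{\sin\eta}{2\pi(\cosh(x-y)+\cos\eta)}\,(\Lambda-\alpha x-C)\,dx.
\]
The Poisson kernel appearing here is symmetric about $x=y$ and has mass $\eta/\pi$. So the same expression with the integral taken over $\R$ equals $-(\eta/\pi)(\Lambda-\alpha y-C)$. The kernel is also at most $(\eta/\pi)e^{x-y}$, so removing the part $x<0$ adds at most $(\eta/\pi)(\Lambda+1)e^{-y}$.
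\end{proof}

\subsection{The cheapest staircase}

\begin{proposition}\label{stair}
If $0=b_0<b_1<\dots<b_l$, then
\[
\sum_{k=1}^l\max\Big(b_{k-1},\frac{b_k}2\Big)\big(W(b_{k-1})-W(b_k)\big)\ge\frac S2-\frac2{b_l}.
\]
\end{proposition}

\begin{proof}
Insert into each interval $(b_{k-1},b_k)$ all the points $2^{-j}b_k$, $j\ge1$, that it contains, and append the points $2^jb_l$, $j\ge1$. We obtain an increasing positive sequence $(a_k)_{k\in\Z}$ with $a_k\le2a_{k-1}$, where equality holds for large $|k|$. Consider
\[
\Sigma=\sum_{k\in\Z}a_{k-1}\big(W(a_{k-1})-W(a_k)\big)=\sum_{k\in\Z}(a_k-a_{k-1})W(a_k).
\]
The two series agree by summation by parts. In the first one, the terms with $a_k\le b_l$ add up to at most the sum in the statement. The other terms add up to at most $\sum_{j\ge0}\sigma(2^jb_l)\le2/b_l$. It remains to show that $\Sigma\ge S/2$.

Put
\[
P(a)=\frac12\sum_{j\ge0}\sigma(2^{-j}a),\qquad Q(a)=\frac12\sum_{j\ge1}\sigma(2^ja).
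\]
We claim that, for $0<a\le b\le2a$,
\begin{align}
P(a)+(b-a)W(b)&\ge P(b)&&\text{if }b\le2\alpha_1,\label{left}\\
(b-a)W(b)+Q(b)&\ge Q(a)&&\text{if }a\ge\alpha_1.\label{right}
\end{align}
Both are equalities when $b=a$ and when $b=2a$.

The function $x/(1+x)^2$ has second derivative $(2x-4)/(1+x)^4$. It follows that $\sigma$, and hence $P$, is concave on $(0,2\alpha_1]$. The left side of (\ref{left}) is thus concave in $a\in[b/2,b]$, which proves (\ref{left}).

For (\ref{right}), divide $a$ and $b$ by $\alpha_1$, so that $a\ge1$, and put $x=1/b$. The left side becomes
\[
\frac{x}{(1+x)^2}-\frac{ax^2}{(1+x)^2}+\frac12\sum_{j\ge1}\frac{2^{-j}x}{(1+2^{-j}x)^2},\qquad \frac1{2a}\le x\le\frac1a.
\]
The series is concave in $x$. The first two terms have second derivative
\[
\frac{2x-4+4ax-2a}{(1+x)^4}\le\frac{2x-2a}{(1+x)^4}\le0.
\]
So the whole expression is concave, which proves (\ref{right}).

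Some term $a_*$ of the sequence lies in $[\alpha_1,2\alpha_1]$. Starting from the dyadic left tail and applying (\ref{left}) inductively, we find that the terms of the second series with $a_k\le a_*$ add up to at least $P(a_*)$. In the same way, by (\ref{right}), the remaining terms add up to at least $Q(a_*)$. Hence $\Sigma\ge P(a_*)+Q(a_*)=\frac12\sum_{j\in\Z}\sigma(2^ja_*)\ge S/2$.
\end{proof}

\subsection{Counting poles in the limit}

Let $v_1,\dots,v_J$ be analytic maps of $\C_+$ into the open unit disk. The functions $F_j=\ii(1+v_j)/(1-v_j)$ have positive imaginary part. Let $\mu_j$ be the measure on $\R$ in the Herglotz representation of $F_j$. For $r>0$ define
\begin{gather*}
N_j(r)=\#\Big((-r,r)\cap\bigcup_{k\le j}\operatorname{supp}\mu_k\Big),\\
u_j=\liminf_{\varrho\to+\infty}\frac\pi{2\varrho}\int_1^\varrho\frac{N_j(r)}r\,dr,
\end{gather*}
the value $+\infty$ being allowed.

\begin{proposition}\label{limit}
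Let $0=s_0<s_1<\dots<s_J$, and put $\omega_j=W(s_{j-1})-W(s_j)$. If $|v_j(z)|\le e^{-s_j\im z}$ on $\C_+$ for every $j$, then
\[
\sum_{j=1}^J\omega_ju_j\ge\frac S2-\frac2{s_J}.
\]
\end{proposition}

\begin{proof}
We may assume that every $u_j$ is finite. Then the supports are locally finite. Each $F_j$ extends to a meromorphic function on $\C$ with $F_j(\bar z)=\overline{F_j(z)}$, whose poles are simple and form the support of $\mu_j$.

Let $\Phi\not\equiv0$ be meromorphic on $\C$, and suppose that for some $s>0$
\begin{equation}\label{gap}
|\Phi(z)|\le\frac{4e^{-s|\im z|}}{(1-e^{-s|\im z|})^2},\qquad z\notin\R.
\end{equation}
The mean of $\ln|\Phi|$ over $|z|=\varrho$ is at most $-2s\varrho/\pi+O(1)$. Let $N_\Phi(r)$ be the number of poles in $|z|<r$, counted with multiplicity. Jensen's formula gives
\begin{equation}\label{jensen}
\int_1^\varrho\frac{N_\Phi(r)}r\,dr\ge\frac{2s\varrho}\pi-O(1),\qquad\varrho\to+\infty.
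\end{equation}

We apply this twice. First, suppose that $F_j=F_k$ for some $k\ge j$. The function $F_j^2+1=-4v_k/(1-v_k)^2$ is not identically zero, since $F_j$ is real on $\R$. It satisfies (\ref{gap}) with $s=s_k$ and has double poles. Thus
\begin{equation}\label{one}
F_j=F_k,\ k\ge j\quad\Longrightarrow\quad u_j\ge s_k/2.
\end{equation}
Second, $F_j-\ii=2\ii v_j/(1-v_j)$. Hence $F_j-F_{j-1}$ satisfies (\ref{gap}) with $s=s_{j-1}$, and its poles are simple and are counted by $N_j$. Thus, for $j\ge2$,
\begin{equation}\label{two}
F_j\ne F_{j-1}\quad\Longrightarrow\quad u_j\ge s_{j-1}.
\end{equation}

Split $1,\dots,J$ into maximal runs of consecutive indices with equal $F_j$. Let $b_k$ be the value of $s_j$ at the last index of the $k$-th run, and let $b_0=0$. The numbers $u_j$ are nondecreasing. By (\ref{one}) and (\ref{two}), $u_j\ge\max(b_{k-1},b_k/2)$ throughout the $k$-th run. The $\omega_j$ of this run add up to $W(b_{k-1})-W(b_k)$, so Proposition \ref{stair} applies.
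\end{proof}

\subsection{Averaging over the scales}

We can now show that the constant in (\ref{main}) is sharp.

\begin{theorem}\label{lower}
Let $(\tau_k)_{k\ge1}$ be any sequence in $[0,+\infty)$, and let $c>0$. Suppose that for every $\alpha\in A$
\[
E_\alpha(\{\tau_1,\dots,\tau_m\})\le\exp(-c\sqrt{\alpha m})
\]
for all sufficiently large $m$. Then $c\le2\pi/\sqrt S$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and $J\ge1$. Put $s_j=j\delta$, and choose $\beta_j\in A$ with $W(s_j)=\beta_j/(\beta_j+s_j)^2$. For large $y$ let
\[
m_j(y)=\Big\lceil\frac{y^2}{c^2W(s_j)}\Big\rceil,\qquad 1\le j\le J.
\]
These integers are nondecreasing in $j$. For each $j$ and $m$, fix an optimal rule for the exponent $\beta_j$ with shifts $\tau_1,\dots,\tau_m$. By hypothesis, the rule with $m=m_j(y)$ has error at most $e^{-(\beta_j+s_j)y}$. Let $v$ be the function (\ref{Fv}) of this rule, and set
\[
v_j^y(z)=v\big(e^y(1+\pi z/y)\big),\qquad z\in\C_+.
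\]
Proposition \ref{schur} gives
\begin{equation}\label{blow}
\ln|v_j^y(z)|\le-s_j\im z+o(1),\qquad y\to+\infty,
\end{equation}
uniformly on compact subsets of $\C_+$.

\emph{The limit measure.} Let $\mathcal K$ be the set of $J$-tuples of analytic functions on $\C_+$ with $|v_j|\le1$ and $|v_j(\ii)|\le e^{-\delta/2}$. With locally uniform convergence, $\mathcal K$ is compact and metrizable. The measures $\mu_j$ depend continuously on the tuple in the vague topology. Hence each $N_j(r)$ is lower semicontinuous on $\mathcal K$.

For large $Y$, draw $y\in[Y,Y^2]$ with density $1/(y\ln Y)$, and let $\mathbb P_Y$ be the law of $(v_1^y,\dots,v_J^y)\in\mathcal K$. Along a sequence $Y\to+\infty$, these laws converge weakly to a probability measure $\mathbb P$. By (\ref{blow}), every tuple in the support of $\mathbb P$ satisfies the hypothesis of Proposition \ref{limit}.

\emph{The mean number of poles.} Fix $r>0$, take $Y>\pi r$, and let
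\[
D_k=\{y\in[Y,Y^2]:|\tau_ke^{-y}-1|<\pi r/y\}.
\]
On $D_k$ we have $|y-\ln\tau_k|\le(1+o(1))\pi r/y$. Therefore, uniformly in $k$ as $Y\to+\infty$,
\begin{equation}\label{Dk}
\int_{D_k}y\,dy\le(1+o(1))\,2\pi r.
\end{equation}
Because the shifts are nested, the first $j$ rules use only $\tau_1,\dots,\tau_{m_j(y)}$. So the tuple $(v_1^y,\dots,v_J^y)$ satisfies
\[
\sum_{j=1}^J\omega_jN_j(r)\le\sum_{k\ge1}\mathbf 1_{D_k}(y)\,\Omega_k(y),\qquad
\Omega_k(y)=\sum_{j:\,m_j(y)\ge k}\omega_j.
\]
We always have $\Omega_k(y)\le W(0)\le y^2/(\alpha_0Y^2)$. If $k\ge2$ and $j$ is the first index with $m_j(y)\ge k$, then
\[
\Omega_k(y)\le W(s_{j-1})\le KW(s_j)\le\frac{Ky^2}{c^2(k-1)},\qquad K=(1+\delta/\alpha_0)^2.
\]
Finally, $\Omega_k(y)=0$ for $k>m_J(Y^2)$, and $m_J(Y^2)=O(Y^4)$. We use the first bound for $k\le Y^2+1$ and the second one for the other $k$. With (\ref{Dk}) this gives
\[
\int\sum_j\omega_jN_j(r)\,d\mathbb P_Y\le\frac{(1+o(1))\,2\pi r}{\ln Y}\Big(\frac{2K}{c^2}\ln Y+O(1)\Big).
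\]
By lower semicontinuity,
\[
\int\sum_j\omega_jN_j(r)\,d\mathbb P\le\frac{4\pi Kr}{c^2}\qquad\text{for every }r>0.
\]

\emph{Conclusion.} Integrate the last inequality with respect to $dr/r$ over $[1,\varrho]$. Tonelli's theorem, Fatou's lemma and Proposition \ref{limit} yield
\[
\frac S2-\frac2{J\delta}\le\int\sum_j\omega_ju_j\,d\mathbb P\le\frac{2\pi^2K}{c^2}.
\]
Letting first $J\to+\infty$ and then $\delta\to0$, we obtain $c^2\le4\pi^2/S$.
\end{proof}

\section{A shared approach without nesting}\label{Sec6}

If the shifts may depend on $m$, the dyadic rounding in (\ref{rho}) is not needed, and $S$ is replaced by $S_0$. In this case the lower bound requires no sign condition.

\begin{theorem}\label{shared}
Let $S_0=1+\frac14\ln(\alpha_1/\alpha_0)$.
\begin{enumerate}
\item[(i)] For every $m$ there are $m$ positive shifts, independent of $\alpha\in A$, for which the conclusion of Theorem \ref{upper} holds with $S_0$ in place of $S$.
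\item[(ii)] For every $m$ let $q_m$ be a complex polynomial of degree at most $m$ without zeros in $[1,+\infty)$, and let $c>0$. Suppose that for every $\alpha\in A$ and all sufficiently large $m$ there is a polynomial $p$ such that $R=p/q_m$ satisfies
\[
\sup_{\lambda\ge1}|\lambda^{-\alpha}-R(\lambda)|\le\exp(-c\sqrt{\alpha m}).
\]
Then $c\le2\pi/\sqrt{S_0}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\rho_p=H(p^4,T)/(2\pi^2)$ for $1\le p<n$. Then (\ref{rhob}) and Proposition \ref{scalar} remain valid. By (\ref{HW}), the integral in (\ref{riem}) becomes
\begin{equation}\label{area}
\int_0^{+\infty}\max(H(y,T),0)\,dy=\int_0^{+\infty}\!\!\int_0^{T\sqrt{W(x)}}y\,dy\,dx=\frac{S_0T^2}2.
\end{equation}
Choose the largest $n$ with $S_0T_n^2/(4\pi^2)+Cn^7\le m$, and conclude as in Theorem \ref{upper}.

(ii) Write the zeros of $q_m$, with multiplicity, as $1-a_k^2$ with $\re a_k>0$. For an integer $l\ge0$ put
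\[
B(u)=\prod_k\frac{(u-a_k)(u-\bar a_k)}{(u+a_k)(u+\bar a_k)},\qquad h(u)=\frac{e^lB(u)}{(u+e^l)^2}.
\]
We have $|B|=1$ on the imaginary axis, so $\int_\R|h(\ii\xi)|\,d\xi=\pi$. On the positive axis,
\[
B(e^s)\ge e^{-U(s)},\qquad U(s)=2\sum_k\ln\coth\frac{|s-\ln|a_k||}2\ge0,\qquad \int_\R U\,ds\le\pi^2m.
\]
Since $R$ is bounded at infinity, $R(1-u^2)h(u)$ is analytic in $\re u\ge0$ and is $O(u^{-2})$. Its integral along the imaginary axis therefore vanishes. On the other hand, (\ref{int}) can be written as
\[
(1+\xi^2)^{-\alpha}=\frac{2\sin(\alpha\pi)}\pi\int_1^{+\infty}\frac{(x^2-1)^{-\alpha}\,x}{x^2+\xi^2}\,dx,
\]
and Poisson's formula gives $\int_\R h(\ii\xi)\,x\,(x^2+\xi^2)^{-1}d\xi=\pi h(x)$.

Now integrate the error at $\lambda=1+\xi^2$ against $h(\ii\xi)$. With $T=c\sqrt m$ we obtain
\[
\pi e^{-\sqrt\alpha\,T}\ge2\sin(\alpha\pi)\int_1^{+\infty}(x^2-1)^{-\alpha}h(x)\,dx\ge\frac{e^{-2\alpha l}}C\int_l^{l+1}e^{-U(s)}ds.
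\]
By Jensen's inequality, $\int_l^{l+1}U\,ds\ge\sqrt\alpha\,T-2\alpha l-C$. Let $A'\subset A$ be finite. For large $m$, summation over $l$ gives
\[
\pi^2m\ge\sum_{l\ge0}\ \max_{\alpha\in A'}\max\big(\sqrt\alpha\,T-2\alpha l-C,\,0\big).
\]
Divide by $T^2$, let $m\to+\infty$, and then let $A'$ increase to a dense subset of $A$. By (\ref{area}) the right side tends to $S_0/4$. Hence $\pi^2/c^2\ge S_0/4$.
\end{proof}

\section{Conclusions}

One explicit sequence of shifts approximates $\Lop^{-\alpha}$, at every accuracy and for every $\alpha\in[\alpha_0,\alpha_1]$, with the constant $2\pi/\sqrt S$ in (\ref{rate}). This constant is optimal among nested rules with nonnegative shifts and weights. Compared with Stahl's optimum for one exponent and one tolerance, sharing the shifts over the interval multiplies the number of inversions asymptotically by $1+\frac14\ln(\alpha_1/\alpha_0)$. Nesting multiplies it by a further factor of at most $1/\ln2\approx1.44$.

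The results are asymptotic. We have not optimized the remainder $O(m^{3/8})$, and we make no claim about efficiency at moderate tolerances. The proof of Theorem \ref{lower} uses the sign conditions in (\ref{rule}). For nested rules with signed weights or complex shifts, our results only place the best constant between $2\pi/\sqrt S$ and $2\pi/\sqrt{S_0}$.

\end{document}
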